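# Exact Semidefinite Programs of Polynomial Size for Moment Bounds with Semi-algebraic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal bounds on an expectation, given moment constraints, over the mixtures of a one-parameter family of distributions. Popescu expressed these bounds as semidefinite programs when the moments of the family are piecewise polynomial or rational in the parameter. For semi-algebraic dependence, a theorem of Scheiderer describes the closure of the moment set by a semidefinite program, with no bound on its size. We show that an exact semidefinite program with rational coefficients can be constructed in polynomial time whenever the moments are rational linear combinations of semi-algebraic functions, each given by densely encoded integer polynomial conditions in two variables. This holds although the degree of the underlying algebraic curve may be exponential in the number of moments. The program describes the moment set itself, so no Slater condition is needed. The result fails for two-parameter families, and for functions described with arbitrarily many auxiliary variables.

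## 1 Introduction

Suppose that the distribution of a random variable $X$ is known only through some expectations and a structural property, such as unimodality. The best upper bound on another expectation is the value of

$$(P)\qquad \sup_{\mu\in\mathcal P}\ E_\mu[\phi(X)]\quad\text{s.t.}\quad E_\mu[f_i(X)]=q_i,\quad i=0,\dots,n,$$

where $\mathcal P$ is the class of distributions with that property.

Bertsimas and Popescu [3] formulated the univariate problem for arbitrary distributions as a semidefinite program (SDP). Popescu [15, Theorem 4] extended this, under a Slater condition, to convex classes generated by a family $\{\mu_t\}$ with one real parameter. What matters there is the curve

$$\gamma(t)=\Big(\int f_0\,d\mu_t,\dots,\int f_n\,d\mu_t,\int\phi\,d\mu_t\Big).$$

Her theorem is stated for semi-algebraic dual feasible sets. Its proof uses nonnegative polynomials on intervals, and applies when $\gamma$ is piecewise polynomial up to a positive factor.

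Later results on convex hulls of curves reach further. Scheiderer [17] proved that the closed convex hull of any one-dimensional semi-algebraic set has a semidefinite representation. His proof gives no size bound, and he asks for a more constructive approach. In [19] he determines the optimal size of the individual matrix blocks, without bounding their number. Explicit sizes are known for special curves, including rational curves [6], monomial curves [1] and curves of genus one [9, 16]. Papp [14] treats non-polynomial data by polynomial approximation, which does not give an exact formulation. In another direction, Van Parys, Goulart and Kuhn [20] obtain exact programs for multivariate unimodal distributions given two moments.

Our main result (Theorem 1) constructs an exact rational SDP for $(P)$ in polynomial time, for mixture classes whose curve $\gamma$ is semi-algebraic and explicitly given over the rationals (Assumptions **[A]** and **[B]**). The construction preserves feasibility and attainment for every $q$. For such curves it also gives a polynomial time version of Scheiderer's representation theorem, for the convex hull itself in place of its closure.

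For example, suppose that $X\ge0$ and that we know the expected utilities $E\sqrt{X+j}$ at wealth levels $j=1,\dots,n$. Each constraint is very simple. However, the square roots generate an extension of degree $2^{n-1}$ of $\mathbb R(\sqrt{t+1})$, so the algebraic curve containing $(\sqrt{t+1},\dots,\sqrt{t+n})$ has degree at least $2^{n-1}$. Even a size bound linear in this degree would be exponential in $n$. Our program has size polynomial in $n$.

The idea is to give each algebraic function its own moment relaxation, in the sense of Lasserre [10], and to let these relaxations share only power moments. We bound every nonnegative combination of the functions from below by a small multiple of a square $s^2$. Each function can then be replaced by a polynomial in a root of the local parameter, with an error that is a still smaller multiple of the same $s^2$. This makes the coupled relaxation exact.

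The theorem is a polynomial time reduction to semidefinite programming. We make no claim about the numerical conditioning of the resulting program. The polynomial bounding its size has high degree, and for piecewise polynomial data the program of [15] is much smaller.

Section 2 fixes notation and recalls known results. Section 3 proves the main theorem from four lemmas, whose proofs are in the appendices. Section 4 gives applications, and Section 5 shows the limits of the result.

## 2 Moment Bounds and Semidefinite Lifts

### 2.1 The Problem and Notation

We set $f=(f_0,\dots,f_n)$, $f_0=1$ and $q_0=1$. Problem $(P)$ ranges over those $\mu\in\mathcal P$ for which $f$ and $\phi$ are integrable. We assume that they are integrable for each member of the generating family $\mathcal T=\{\mu_t:t\in I\}$, where $I\subseteq\mathbb R$.

We write $\mathbf{cx}(S)$ for the convex hull of $S$ and $\mathbf{co}(S)$ for the set of finite nonnegative combinations of its elements. No closure is taken. The set of mixtures $\int\tau\,d\nu(\tau)$, with $\nu$ a probability measure on $\mathcal T$, is $\mathbf{mix}(\mathcal T)$.

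A *lift* of a set describes it as a projection of the solution set of a finite system of linear matrix inequalities (LMIs) and linear equations. It is *rational* if all its coefficients are. The lifts we construct are homogeneous, so lifts of sums and linear images are obtained by adding linear equations.

Polynomials are encoded densely, with coefficients in binary. A real algebraic number is encoded by an integer polynomial and a rational isolating interval. The symbol $\mathrm{poly}$ stands for a fixed polynomial in the input length $L$, which may change between occurrences.

### 2.2 Review of Known Results

The following description of moments on an interval is classical [7].

**Proposition 1** *A vector $(m_0,\dots,m_{2k})$ consists of the power moments of a nonnegative measure on $[a,b]$, $a<b$, if and only if*
$$(m_{i+j})_{i,j=0}^{k}\succeq0,\qquad \big((a+b)m_{i+j+1}-m_{i+j+2}-ab\,m_{i+j}\big)_{i,j=0}^{k-1}\succeq0 .$$

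It allows algebraic coefficients to be removed. A similar encoding appears in Meiburg [13, Appendix D.3].

**Proposition 2** *A homogeneous lift with real algebraic coefficients can be converted in polynomial time into a rational homogeneous lift of the same cone.*

**Proof:** Let $\alpha$ be the only root of $p\in\mathbb Z[x]$ in a rational interval $[a,b]$. The measures on $[a,b]$ with $\int p^2=0$ are the multiples of the Dirac measure at $\alpha$. By Proposition 1 the ray through $(1,\alpha)$ has a rational lift. So does the line through $(1,\alpha)$, which is the difference of two copies of the ray. Replace each product $\alpha u$ of a coefficient and a variable by a new variable $u'$, and require $(u,u')$ to lie on this line. $\square$

We use two standard facts from symbolic computation.

**(F1)** For integer polynomials in a fixed number of variables, resultants, squarefree parts, determinants, root approximations and cylindrical decompositions are computable in polynomial time. A univariate integer polynomial of length $\mathrm{poly}$ has roots of modulus at most $2^{\mathrm{poly}}$, and its distinct roots are at least $2^{-\mathrm{poly}}$ apart [2].

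**(F2)** Given a squarefree bivariate polynomial over a number field, the ramification index and the first $k$ terms of each Puiseux expansion at the origin are computable in time polynomial in $k$ and the input length. The coefficients of one expansion are obtained in one number field [4]; see also [21].

## 3 Moment Bounds for Semi-algebraic Generating Families

**Assumption [A]** *The class $\mathcal P$ satisfies $\mathbf{cx}(\mathcal T)\subseteq\mathcal P\subseteq\mathbf{mix}(\mathcal T)$.*

This includes cases [A1], [A2] and [A4] of [15], the last by Proposition 3 there. The remaining case [A3] is treated in Theorem 1(c).

**Assumption [B]** *For $t\in I$, the vector $\gamma(t)$ is a positive multiple of $Cg(t)$, where $C$ is a given rational matrix and $g=(g_1,\dots,g_r):I\to\mathbb R^r$. The graph of each $g_j$ is given as a Boolean combination of integer polynomial equations and inequalities in two variables.*

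Let $L$ be the total length of these data. The functions $g_j$ may be discontinuous or unbounded, and $I$ need not be closed or bounded.

### 3.1 Local Representations

The first lemma replaces $g$ by continuous functions whose combinations cannot be too small. Bounding cancellation by Wronskians, as its proof does, was used by Kayal and Saha [8] for sums of square roots of polynomials.

**Lemma 1** *In polynomial time one can write $\mathbf{co}(g(I))$ as a sum of rays with algebraic generators and of rational linear images of cones $\mathbf{co}(h([a,b]))$. Here $-1\le a<b\le1$, the map $h=(h_1,\dots,h_m)$ is continuous, and $h_1$ is a positive constant. For each such cone one also obtains a nonzero $\omega\in\mathbb Z[x]$, with set of complex roots $\Sigma$, and $Q\in\mathbb Z[x,y]$, monic of degree $D$ in $y$, such that:*

(a) *$\Sigma\cap[a,b]=\{a,b\}$, the discriminant $\operatorname{disc}_yQ$ divides $\omega$, and $Q(x,h_i(x))=0$ for all $i$.*

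(b) *Every nonzero real combination of the $h_i$ has a positive multiple $\psi$ that can be written with*
$$\psi=\sum_i c_ih_i,\qquad \sum_i|c_i|\le1,\qquad \max_{0\le k<m}|\psi^{(k)}(x)|\ge\Big(\frac{\operatorname{dist}(x,\Sigma)}2\Big)^{\mathrm{poly}}\quad(a<x<b).\tag{1}$$

We call such a $\psi$ *normalized*. By (a), the $h_i$ are analytic on $(a,b)$. In the next two lemmas we fix one of these cones.

**Lemma 2** *In polynomial time one can compute a positive integer $K\le\mathrm{poly}$ and write $[a,b]$ as a union of segments $\{x_0+\sigma v:0\le v\le1\}$, with $x_0$ algebraic and $\sigma\neq0$ rational, each having the following properties.*

(a) *Put $E=D$ if $x_0\in\Sigma$, and $E=1$ otherwise. Then $\operatorname{dist}(x_0,\Sigma\setminus\{x_0\})\ge8\cdot16^E|\sigma|$.*

(b) *For every normalized $\psi$ there is a monic polynomial $s$ of degree $K$, with all roots in $[0,1]$, such that*
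$$|\psi(x_0+\sigma v)|\ge2^{1-K}s(v)^2\qquad(0\le v\le1).$$

The third lemma gives the relaxation for a single function.

**Lemma 3** *For each segment and each $i$, one can compute in polynomial time positive integers $e\le D$ and $M$, with $2eK\le M\le\mathrm{poly}$, and a homogeneous system of LMIs and equations with algebraic coefficients. Its variables include a scalar $Y$ and a linear functional $\Lambda$ on the polynomials in $z$ of degree at most $M$. With $H(z)=h_i(x_0+\sigma z^e)$, the following hold.*

(a) *For every $z\in[0,1]$ there is a solution in which $Y=H(z)$ and $\Lambda$ is evaluation at $z$.*

(b) *For every monic $s$ of degree $K$ with all roots in $[0,1]$, there is a real polynomial $\pi$ of degree at most $M$ such that*
$$|H(z)-\pi(z)|\le2^{-K}s(z^e)^2\qquad(0\le z\le1),$$
*and every solution satisfies $|Y-\Lambda(\pi)|\le2^{-K}\Lambda\big(s(z^e)^2\big)$.*

The exponents $e$ for different functions may have an exponentially large common multiple. The last lemma deals with this. It adapts the decomposition of nonnegative sparse polynomials due to Averkov and Scheiderer [1] to an unevenly spaced set of exponents.

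**Lemma 4** *For positive integers $D$ and $M$, let $A=\{j/e:\ j,e\in\mathbb Z,\ 1\le e\le D,\ 0\le j\le eM\}$. A rational homogeneous lift of $\mathbf{co}\{(v^\alpha)_{\alpha\in A}:0\le v\le1\}$ is computable in time polynomial in $D$ and $M$.*

### 3.2 The Main Result

**Theorem 1 (Semi-algebraic Moment Bounds via SDP)** *Suppose that Assumption **[B]** holds.*

(a) *A rational lift of $\mathbf{co}(\gamma(I))$ can be computed in time polynomial in $L$. Hence*
$$(S)\qquad\sup\{Z:(q,Z)\in\mathbf{co}(\gamma(I))\}$$
*is a semidefinite program of size polynomial in $L$.*

(b) *Under Assumption **[A]**, Problems $(P)$ and $(S)$ have the same set of feasible objective values, for every $q$ with $q_0=1$. In particular they agree on feasibility, optimal value and attainment. An attained bound is attained by a convex combination of at most $n+1$ members of $\mathcal T$.*

(c) *Suppose instead that $\mathcal P$ is the weak closure of $\mathbf{cx}(\mathcal T)$, that $f$ and $\phi$ are bounded and continuous, and that $q$ is interior to the cone generated by the feasible moment vectors. Then $(P)$ and $(S)$ have the same optimal value.*

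**Proof:** (a) The cone $\mathbf{co}(\gamma(I))$ is the image of $\mathbf{co}(g(I))$ under $C$. By Lemmas 1 and 2 and Proposition 2, it suffices to construct, for one segment, a homogeneous lift with algebraic coefficients of
$$\mathcal K=\mathbf{co}\{h(x_0+\sigma v):0\le v\le1\}.$$
This cone is closed, because it is generated by a compact set on which the first coordinate is a positive constant.

Apply Lemma 3 to each $h_i$, obtaining $e_i,M_i,Y_i,\Lambda_i$. Apply Lemma 4 with $M=\max_iM_i$, and regard a point of its cone as a functional $\Lambda_0$ on the span of the $v^\alpha$, $\alpha\in A$. Choose a rational $x_1\in(a,b)$ of polynomial length. We impose all these systems, together with
$$\Lambda_i(z^j)=\Lambda_0(v^{j/e_i})\qquad(1\le i\le m,\ 0\le j\le M_i),\tag{2}$$
$$Y=(Y_1,\dots,Y_m)\in\operatorname{span}\{h^{(k)}(x_1):0\le k<m\}.\tag{3}$$
The vectors in (3) are computable by (F2).

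By (1), a vector $c$ is orthogonal to all these vectors exactly when $\sum c_ih_i$ vanishes identically. Thus (3) says that $Y$ satisfies all linear relations among the $h_i$. Taking evaluation functionals, we see that every generator of $\mathcal K$, and hence every point of $\mathcal K$, is a feasible $Y$.

Conversely, let $Y$ be feasible. Since $\mathcal K$ is closed, it suffices to prove $c'Y\ge0$ whenever $\psi=\sum c_ih_i$ is nonnegative on the segment. By (3), $c'Y$ depends only on $\psi$. We may therefore assume that $\psi$ is normalized and that $c$ is as in (1).

Take $s$ from Lemma 2(b), and then $\pi_i$ from Lemma 3(b). Put $\pi(v)=\sum_ic_i\pi_i(v^{1/e_i})$. Since $\sum|c_i|\le1$, Lemma 3 and (2) give
$$|\psi(x_0+\sigma v)-\pi(v)|\le2^{-K}s(v)^2,\qquad |c'Y-\Lambda_0(\pi)|\le2^{-K}\Lambda_0(s^2).$$
The first inequality and $\psi\ge2^{1-K}s^2$ show that $\pi-2^{-K}s^2\ge0$ on $[0,1]$. As $\Lambda_0$ is a nonnegative combination of evaluations,
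$$c'Y\ge\Lambda_0(\pi-2^{-K}s^2)\ge0 .$$

(b) For a mixture $\mu$, Fubini's theorem expresses $(E_\mu f,E_\mu\phi)$ as the mean of an integrable random vector with values in $\gamma(I)$. Such a mean lies in $\mathbf{cx}(\gamma(I))$ [12]. Conversely, every point of $\mathbf{cx}(\gamma(I))$ comes from a member of $\mathbf{cx}(\mathcal T)$. Since $f_0=1$, this convex hull is the section of $\mathbf{co}(\gamma(I))$ with first coordinate $1$. This proves the first assertion.

The section lies in an affine space of dimension $n+1$, and an optimal point is not interior to it. That point is therefore a convex combination of points of $\gamma(I)$ in a supporting hyperplane. By Carathéodory's theorem, $n+1$ of them suffice.

(c) The vectors $(E_\mu f,E_\mu\phi)$, $\mu\in\mathcal P$, form a convex set between $\mathbf{cx}(\gamma(I))$ and its closure. The three sets have the same relative interior. Linear projections commute with relative interiors, so the line $\{q\}\times\mathbb R$ meets this relative interior. The intersections of the line with the three sets thus have the same closure. $\square$

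## 4 Bounds for Symmetric, Unimodal and Heavy-Tailed Distributions

A *power term* is a function $x^k|x-c|^\alpha\mathbf 1_J(x)$, where $k\ge0$ is an integer, $c$ and $\alpha\ge0$ are rational, and $J$ is an interval with rational or infinite endpoints. In keeping with dense encoding, $k$ and the numerator and denominator of $\alpha$ are written in unary. Power terms express tail probabilities, option payoffs, power utilities and partial moments of fractional order.

**Proposition 3** *An exact SDP for Problem $(P)$, with rational coefficients apart from $q$, can be constructed in polynomial time in each of the following cases.*

(a) *$\mathcal P$ consists of all distributions on $\mathbb R$, or of those symmetric about a given rational point, and $\phi$ and the $f_i$ are rational combinations of functions described as in Assumption **[B]**.*

(b) *$\mathcal P$ consists of the unimodal, or the symmetric unimodal, distributions with a given rational mode, and $\phi$ and the $f_i$ are rational combinations of power terms.*

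(c) *$\mathcal P$ consists of the scale mixtures of Student's distribution with two degrees of freedom, and the objective and constraints are tail probabilities at rational thresholds.*

**Proof:** Translate the center or mode to $0$. In (a) the generators are Dirac measures or symmetric pairs of them, and the coordinates of $\gamma$ have the form $f_i(t)$ or $(f_i(t)+f_i(-t))/2$.

In (b) the class consists of the mixtures of uniform distributions on the segment from $0$ to $t$, respectively on $[-t,t]$, with the Dirac measure at $t=0$ [15, Section 4]. Expand each power term about $c$ and integrate. On each of finitely many intervals, the result is a rational combination of functions $|\pm t-c|^\beta/t$ and $|b|^\beta/t$, with $b$ and $\beta$ rational. Raising to the denominator of $\beta$ gives descriptions of polynomial length. The values at $t=0$ are described in the same way.

In (c) we may parametrize the generators so that $\mu_t[c,\infty)=\frac12\big(1-c/\sqrt{c^2+t}\big)$, $t>0$. Theorem 1 applies in all three cases. $\square$

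## 5 Limits to Further Extensions

Known negative results show that three natural weakenings of Assumption **[B]** are impossible.

**Proposition 4**

(a) *With two parameters, $\mathbf{co}(\gamma(I))$ may have no lift, even when $I=[0,1]^2$ and $\gamma$ is polynomial.*

(b) *With one parameter and continuous data, the dual feasible set $\{y:\int(y'f-\phi)\,d\mu_t\ge0\ \forall t\in I\}$ may be semi-algebraic and have no lift.*

(c) *If the graphs of the $g_j$ may be described using arbitrarily many existentially quantified variables, lifts of polynomial size need not exist.*

**Proof:** We use Dirac generators throughout. Scheiderer [18] shows that there is a polynomial map $p$ on $[0,1]^2$ for which the convex hull of the image has no lift. Taking $f=(1,p)$ and $\phi=0$ gives (a).

For (b), compose this $f$ with a continuous surjection $[0,1]\to[0,1]^2$. The dual feasible set is unchanged, so it is semi-algebraic. If it had a lift, so would its dual cone [5], which is the closed cone $\mathbf{co}(f([0,1]^2))$. This contradicts the choice of $p$.

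For (c), let $I=\{0,\dots,2^k-1\}$. The equations $t=\sum_{j<k}2^jb_j$ and $b_j^2=b_j$ define the binary digits of $t$, so each product $b_ib_j$ has an existential description of length polynomial in $k$. The convex hull of the vectors $(b_ib_j)_{i,j}$ is the correlation polytope. Lee, Raghavendra and Steurer [11] prove that its lifts have size $2^{\Omega(k^{2/13})}$. $\square$

Part (b) shows that the semi-algebraic hypothesis in [15, Theorem 4] should be understood as a condition on the curve $\gamma$, as it is in the applications there.

## 6 Conclusions

For mixtures of a one-parameter family, moment problems with explicit semi-algebraic data over the rationals reduce exactly, and in polynomial time, to semidefinite programming. The size depends on the descriptions of the separate functions, and can be exponentially smaller than the degree of the curve they define together. Our bound involves the bit length of the coefficients. We do not know whether a polynomial bound in the number and degrees of the defining polynomials alone is possible.

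## Appendix A. Proof of Lemma 1

**Reduction to continuous functions.** Treat $I\cap[-1,1]$ and $I\setminus[-1,1]$ separately, substituting $t=1/x$ in the second. By (F1), each parameter set splits into points and open intervals on which every $g_j$ is a continuous root of a nonzero polynomial in $\mathbb Z[x,y]$. Let $\ell\in\mathbb Z[x]$ be the product of the leading coefficients in $y$ of these polynomials and of a nonzero polynomial vanishing at all endpoints. Subdivide further at the roots of $\ell$. The points of the subdivision that belong to the parameter set contribute rays.

Fix one of the open intervals. Each $\ell g_j$ is a root of a monic polynomial in $\mathbb Z[x][y]$, so it is bounded. Hence $\ell^2g$ extends continuously by zero to the endpoints. On the closed interval it generates the same cone as $g$ does on the open interval.

Multiply together $y-1$ and monic equations for the $\ell^2g_j$, and let $R(x,y)$ be the squarefree part. It is monic in $y$, of degree $d\le\mathrm{poly}$. Denote its discriminant by $\Delta(x)$ and its roots by $y_1=1,y_2,\dots,y_d$. Let $Q$ be the squarefree part of
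$$\prod_{j,k=1}^d(y-y_j-y_k)\big(y-\sqrt{-1}\,(y_j-y_k)\big).$$
This product is symmetric in the roots and does not depend on the sign of $\sqrt{-1}$. It therefore lies in $\mathbb Z[x,y]$, and it is computable by resultants.

**The singular set.** Compute $S\in\mathbb Z[x,y]$ with $SR_y\equiv\Delta\pmod R$. Every root satisfies $y'=-SR_x/\Delta$. Thus $y_j^{(k)}=\Delta^{-k}N_k(x,y_j)$, where $N_0=y$ and
$$N_{k+1}=\Delta\,\partial_xN_k-k\Delta'N_k-SR_x\,\partial_yN_k\pmod R .$$
Degrees and bit lengths increase by at most $\mathrm{poly}$ at each step. Let $N(x)$ be the $d\times d$ matrix whose row $k$, for $0\le k<d$, lists the coefficients of $1,y,\dots,y^{d-1}$ in $N_k$. Let $\kappa$ be its rank over $\mathbb Q(x)$, and let $\Delta_1$ be a nonzero minor of order $\kappa$.

Put $\omega=\ell\,\Delta\,\Delta_1\operatorname{disc}_yQ$, and cut the closed interval at the roots of $\omega$. On a resulting interval $[a,b]$, the $y_j$ are continuous, and analytic in the interior. Let $h$ list the $m=2d$ functions $2\operatorname{Re}y_j$ and $2\operatorname{Im}y_j$, starting with $h_1=2$. Complex conjugation permutes the $y_j$, so the $h_i$ are roots of $Q$ and lie in the complex span of the $y_j$. Each $\ell^2g_j$ is half of some $h_i$. This proves the decomposition and (a).

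**Proof of (b).** The Wronskian matrix $W=(y_j^{(k)})_{0\le k<d,\,1\le j\le d}$ factors as
$$W=\operatorname{diag}(\Delta^{-k})\;N\;V,\qquad V=(y_j^{\,l})_{0\le l<d,\,1\le j\le d}.$$
It has rank $\kappa$ throughout $(a,b)$. Linearly independent analytic functions have a Wronskian that is not identically zero, so $\kappa$ is the dimension of the span of the $y_j$. Consequently, for every $x\in(a,b)$, the kernel of $W(x)$ is the space $\mathcal R\subseteq\mathbb C^d$ of linear relations among the $y_j$.

On $[-1,1]$, the quantities $|\Delta|$, $\|N\|$ and $\|V\|$ are at most $2^{\mathrm{poly}}$. The product of the $\kappa$ largest singular values of $N$ is at least $|\Delta_1|$, and $|\det V|=|\Delta|^{1/2}$. Hence the smallest nonzero singular value of $W(x)$ is at least
$$2^{-\mathrm{poly}}|\Delta_1(x)|\,|\Delta(x)|^{1/2}\ge\big(\operatorname{dist}(x,\Sigma)/2\big)^{\mathrm{poly}} .$$
Here we used that $\Delta$ and $\Delta_1$ are integer polynomials with roots in $\Sigma$, and that $\operatorname{dist}(x,\Sigma)\le1$.

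Write a nonzero real combination of the $h_i$ as $\psi=\sum\tilde c_jy_j$ with $\tilde c\perp\mathcal R$, and scale it so that $\sum|\tilde c_j|=1$. The singular value bound gives the derivative estimate in (1). Taking real parts gives $\psi=\sum c_ih_i$ with $\sum|c_i|\le1$. $\square$

## Appendix B. Proof of Lemma 2

**Local expansions.** Let $x_0\in[a,b]$, and let $E$ be as in the lemma. Let $\rho$ be rational, with
$$x_0+\rho\in[a,b],\qquad 2^{-\mathrm{poly}}\le|\rho|\le\tfrac18\operatorname{dist}(x_0,\Sigma\setminus\{x_0\}).$$
By Puiseux's theorem, each $h_i(x_0+\rho u)$ is a real power series in $u^{1/e}$, for some $e\le E$, convergent for $|u|<8$. Its values are roots of $Q$, so they are at most $2^{\mathrm{poly}}$ for $|u|\le4$.

Let $\mathcal E$ be the set of nonnegative rationals with denominator at most $E$. Its points are at least $E^{-2}$ apart. We claim that every normalized $\psi$ satisfies
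$$\psi(x_0+\rho u)=\sum_{\alpha\in\mathcal E}a_\alpha u^\alpha,\qquad |a_\alpha|\le2^B4^{-\alpha},\qquad\max_\alpha|a_\alpha|\ge2^{-B},\tag{4}$$
where $B$ is bounded by a polynomial in $L$ and $\log(1/|\rho|)$, independently of $x_0$ and $\psi$.

The upper bound is Cauchy's estimate. For the lower bound, apply (1) at $u=1/2$, where the distance to $\Sigma$ is at least $|\rho|/2$. Some derivative in $u$ of order less than $m$ has modulus at least $(|\rho|/4)^{\mathrm{poly}}$ there. On the other hand, its modulus is at most
$$\max_\alpha|a_\alpha|\sum_{\alpha\in\mathcal E}(\alpha+m)^m2^{m-\alpha}\le2^{\mathrm{poly}}\max_\alpha|a_\alpha| .$$
This proves (4).

Take $B\ge4$ to be a power of two, and put $\delta=(4BE^2)^{-E^2}$ and $\sigma=\rho\delta$. Since $\delta\le16^{-E}$, property (a) holds.

**The lower bound.** We use the classical method of removing terms by differentiation and applying Rolle's theorem. Let $\alpha^*$ maximize $|a_\alpha|$. By (4), $\alpha^*\le B$. Let $\beta_0,\dots,\beta_{k-1}$ be the points of $\mathcal E$ below $\alpha^*$, so that $k\le BE^2$. Define
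$$\psi_0(u)=\psi(x_0+\rho u),\qquad\psi_{j+1}=u^{\beta_j+1}\big(u^{-\beta_j}\psi_j\big)' .$$
Then $\psi_k=\sum_{\alpha\ge\alpha^*}a_\alpha\Pi(\alpha)u^\alpha$, where $\Pi(\alpha)=\prod_j(\alpha-\beta_j)$.

If $\alpha$ is the $l$-th point of $\mathcal E$ above $\alpha^*$, then $\lambda=E^2(\alpha-\alpha^*)\ge l$. Bernoulli's inequality gives
$$\frac{\Pi(\alpha)}{\Pi(\alpha^*)}\le\prod_{j=1}^k\Big(1+\frac\lambda j\Big)\le(k+1)^\lambda .$$
For $0<u\le\delta$ we also have $u^{\alpha-\alpha^*}\le(4BE^2)^{-\lambda}\le(3k+3)^{-\lambda}$. The term of exponent $\alpha$ is thus at most $3^{-l}$ times the term of exponent $\alpha^*$ in modulus. Summing over $l$,
$$|\psi_k(u)|\ge2^{-B-1}E^{-2k}u^B\qquad(0<u\le\delta).\tag{5}$$

By Rolle's theorem, $\psi_j$ has at most $k-j$ zeros in $(0,\delta]$. Let $\Xi$ consist of all these zeros, together with $0$ and $\delta$. Then $|\Xi|\le k^2+2$.

Fix $u_0\in[0,\delta]\setminus\Xi$ and put $\tau=\operatorname{dist}(u_0,\Xi)/(k+1)$. The intervals $U_j=[u_0-j\tau,u_0+j\tau]$, for $0\le j\le k$, avoid $\Xi$ and lie in $[\tau,\delta]$. On $U_{j+1}$ the function $u^{-\beta_j}\psi_j$ has no zero, and its derivative has constant sign and modulus at least $\min_{U_{j+1}}|\psi_{j+1}|$. From any point of $U_j$, move a distance $\tau$ in the direction in which the modulus of this function decreases. This gives
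$$\min_{U_j}|\psi_j|\ge\tau^{B+1}\min_{U_{j+1}}|\psi_{j+1}| .$$
With (5), we obtain $|\psi_0(u_0)|\ge2^{-B-1}E^{-2k}\tau^{(k+1)(B+1)}$.

For $u_0=\delta v$ we have $\operatorname{dist}(u_0,\Xi)\ge\delta\prod_{\xi\in\Xi}|v-\xi/\delta|$. Therefore, on $[0,1]$,
$$|\psi(x_0+\sigma v)|\ge2^{-\mathrm{poly}}s_0(v)^2,\qquad s_0(v)=\prod_{\xi\in\Xi}(v-\xi/\delta)^{(k+1)(B+1)},$$
because $|s_0|\le1$ there. Property (b) follows with $s=v^{K-\deg s_0}s_0$, for a sufficiently large $K\le\mathrm{poly}$ independent of $\psi$.

**The covering.** Choose a rational $\rho_0\ge2^{-\mathrm{poly}}$ that is at most one eighth of the least distance between points of $\Sigma$. The choices $(x_0,\rho)=(a,\rho_0)$ and $(b,-\rho_0)$, with a common $B$, give two end segments of length $\varepsilon\ge2^{-\mathrm{poly}}$.

Nonreal points of $\Sigma$ come in conjugate pairs, so all points of $J=[a+\varepsilon/2,b-\varepsilon/2]$ are at distance at least $\varepsilon/2$ from $\Sigma$. For $x_0\in J$, choose $\rho$ to be a power of two between $\operatorname{dist}(x_0,\Sigma)/32$ and $\operatorname{dist}(x_0,\Sigma)/8$. One value $B\le\mathrm{poly}$ serves all these centers. Here $E=1$, so $\delta=1/(4B)$.

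Start at a dyadic point of $[a+\varepsilon/2,a+\varepsilon]$ and repeat the step $x_0\mapsto x_0+\rho\delta$ until $b-\varepsilon$ is passed. All centers are dyadic numbers of polynomial length. Every step except possibly the last lies in $J$ and contributes at least $\delta/64$ to
$$\int_J\frac{dx}{\operatorname{dist}(x,\Sigma)}\le\sum_{\zeta\in\Sigma}\int_J\frac{dx}{|x-\zeta|}=O\big(|\Sigma|\log(1/\varepsilon)\big).$$
The number of segments is therefore polynomial. $\square$

## Appendix C. Proof of Lemma 3

For a series in $z$ and $w$, put $\|\sum c_{jk}z^jw^k\|_\varrho=\sum|c_{jk}|\varrho^j$. These norms are submultiplicative. We use $\varrho=5$ and $\varrho=1$, and abbreviate $\|\cdot\|=\|\cdot\|_1\le\|\cdot\|_5$.

**A fixed point equation.** Let $e\le E$ be the ramification index of $h_i$ at $x_0$. By Lemma 2(a), $H$ is holomorphic for $|z|<16$. We first compute real polynomials $p(z)$ and $G(z,w)=\sum_jG_j(z)w^j$, an integer $\nu\ge0$ and a rational $\eta\in(0,1]$ such that
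$$H=p+\eta z^\nu\theta,\qquad\theta=G(z,\theta),\qquad\|\theta\|_5\le\tfrac12,\qquad\sum_{j\ge1}j^2\|G_j\|_5\le\tfrac14\tag{6}$$
for a real power series $\theta(z)$.

Write $x=x_0+\sigma z^e$ and $S(z,y)=Q(x,y)$. For $|z|\le10$ we have $|x|\le2$, so all roots of $Q(x,\cdot)$ are at most $2^{\mathrm{poly}}$ in modulus. Up to sign, the discriminant is the product of the values of $Q_y$ at these roots. Hence
$$|S_y(z,H(z))|\ge2^{-\mathrm{poly}}\,|\operatorname{disc}_yQ(x)| .$$
It follows that $S_y(z,H)=z^\nu U(z)$, with $\nu\le\mathrm{poly}$ and $U$ free of zeros for $|z|\le10$.

On $|z|=10$ we have $\operatorname{dist}(x,\Sigma)\ge|\sigma|\ge2^{-\mathrm{poly}}$. Thus $H$, $U$, $1/U$ and the functions $S_j=\partial_y^jS(z,H)/j!$ are at most $2^{\mathrm{poly}}$ on this circle. By Cauchy's estimates their norms $\|\cdot\|_5$ are at most $2^{\mathrm{poly}}$, and their Taylor remainders after $k$ terms have norm at most $2^{\mathrm{poly}-k}$.

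For $k\ge\nu$, let $p$ and $\tilde p$ consist of the first $k$ Taylor terms of $H$ and $1/U$, and put $\theta=(H-p)/(\eta z^\nu)$. Taylor's formula in $y$ gives
$$\frac{\tilde p\,S(z,p+\eta z^\nu w)}{\eta z^{2\nu}}=(w-\theta)(1+\Gamma),$$
where
$$\Gamma=(\tilde pU-1)+\tilde p\sum_{j=2}^DS_j\,\eta^{j-1}z^{(j-2)\nu}(w-\theta)^{j-1}.$$
The right side of the first identity has no pole at $z=0$, so the left side is a polynomial. Call it $w-G(z,w)$. Then $\theta=G(z,\theta)$.

If $\|\theta\|_5\le1/2$, then $\|\Gamma\|_5\le2^{\mathrm{poly}}(2^{-k}+\eta)$, with a constant independent of $k$ and $\eta$. Choose first $\eta=2^{-\mathrm{poly}}$ and then $k\le\mathrm{poly}$ so that $\|\theta\|_5\le1/2$ and $\|\Gamma\|_5\le1/(6D^2)$. Since $G=\theta-(w-\theta)\Gamma$ has degree at most $D$ in $w$, we obtain (6). Only polynomially many Taylor coefficients of $H$ are used, so (F2) computes these data in polynomial time. The expansion belonging to $h_i$ is identified by comparing values at $z=1$ to accuracy $2^{-\mathrm{poly}}$.

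**The system.** Put $N=eK$ and $M=k+2\nu+6N(1+\deg G)$, with $\deg0=0$. The variable $\Lambda$ is a linear functional on the real polynomials in $(z,w)$ of degree at most $3M$. We require that:

- $Y=\Lambda(p+\eta z^\nu w)$;
- $\Lambda$ vanishes on all multiples of $w-G$ in its domain;
- $\Lambda\big((1\pm a)b^2\big)\ge0$ for every monomial $a$ and every polynomial $b$, both of degree at most $M$.

The last condition consists of $O(M^2)$ LMIs of size $O(M^2)$. It implies $\Lambda(b^2)\ge0$, and
$$|\Lambda(ab^2)|\le\|a\|\,\Lambda(b^2)\tag{7}$$
for all polynomials $a,b$ of degree at most $M$. Evaluation at $(z,\theta(z))$, for $0\le z\le1$, satisfies the system. This proves (a).

**Division by $s$.** For $|\xi|\le1$, the map $a(z)\mapsto(a(z)-a(\xi))/(z-\xi)$ has norm at most $1/4$ for $\|\cdot\|_5$, as one checks on monomials. The real polynomial $\hat s(z)=s(z^e)$ is monic of degree $N$, with roots in the closed unit disc. Thus $\|\hat s\|\le2^N$, and the quotient in the division of a series $a$ by $\hat s$ has norm $\|\cdot\|_5$ at most $4^{-N}\|a\|_5$. Dividing twice,
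$$\theta=\theta_0+\hat s^2u,\qquad\deg\theta_0<2N,\qquad\|u\|\le\tfrac12\,16^{-N},\qquad\|\theta_0\|\le1 .$$
Take $\pi=p+\eta z^\nu\theta_0$. The pointwise inequality in (b) follows at once. With $X=w-\theta_0$, the other inequality will follow from
$$|\Lambda(z^\nu X)|\le2^{-N}\Lambda(\hat s^2).\tag{8}$$
Below, $\equiv$ denotes congruence modulo $w-G$. The choice of $M$ accommodates the degrees of all the polynomials that occur.

**A bound on $\Lambda(X^2)$.** Write
$$G(z,w)-G(z,\theta_0)=XT,\qquad T=T_0+XT_1,\qquad T_0=G_w(z,\theta_0).$$
Expanding the differences of powers and using (6) and $\|\theta_0\|\le1$, we get $\|T\|\le1/4$ and $\|T_1\|\le1/8$.

Substituting $w=\theta$ shows that $G(z,\theta_0)-\theta_0=\hat s^2\tau$, where $\tau=u\,(1-T(z,\theta))$. Hence $\|\tau\|\le16^{-N}$. Moreover $\tau$ is a polynomial, because $\hat s^2\tau$ is one and $\tau$ is holomorphic at the roots of $\hat s$. Therefore
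$$(1-T)X\equiv\hat s^2\tau .\tag{9}$$
By (7) and (9),
$$\tfrac12\Lambda(X^2)\le\Lambda(X^2)-2\Lambda(TX^2)+\Lambda(T^2X^2)=\Lambda\big((\hat s\tau)^2\hat s^2\big)\le64^{-N}\Lambda(\hat s^2).\tag{10}$$

**Proof of (8).** Put $\beta=G_w(z,\theta)$, so that $\|\beta\|_5\le1/4$. Division by $\hat s$ gives
$$\frac1{1-\beta}=A+\hat su_1,\qquad\deg A<N,\qquad\|u_1\|\le\tfrac43\,4^{-N},\qquad\|A\|\le2 .$$
By (6), we also have $\beta-T_0=\hat s^2u\beta_1$ for a series $\beta_1$, holomorphic for $|z|<5$, with $\|\beta_1\|\le1/4$. It follows that
$$1-A(1-T_0)=\hat sA_1,\qquad A_1=u_1(1-\beta)-A\hat su\beta_1 .$$
Here $\|A_1\|\le\frac5{12}+\frac1{32}<1$, and $A_1$ is a polynomial for the same reason as $\tau$.

By (9), $(1-T_0)X\equiv\hat s^2\tau+T_1X^2$. Consequently
$$X\equiv\hat sA_1X+A\tau\hat s^2+AT_1X^2 .$$
Multiply by $z^\nu$ and apply $\Lambda$. We use the Cauchy–Schwarz inequality on the first term, and then (7) and (10):
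$$\begin{aligned}|\Lambda(z^\nu X)|&\le\Lambda(\hat s^2)^{1/2}\Lambda(X^2)^{1/2}+2\cdot16^{-N}\Lambda(\hat s^2)+\tfrac14\Lambda(X^2)\\&\le\big(\sqrt2\cdot8^{-N}+2\cdot16^{-N}+\tfrac12\,64^{-N}\big)\Lambda(\hat s^2)\le2^{-N}\Lambda(\hat s^2).\end{aligned}$$
Since $N\ge K$ and $\eta\le1$, this proves (b). $\square$

## Appendix D. Proof of Lemma 4

Put $k=|A|$ and $N=kD^2$. Let $A^+$ consist of $A$ and all multiples of $1/N$ in $[0,M]$. A *window* is a set of $k$ consecutive points of $A^+$.

Distinct points of $A$ are at least $D^{-2}$ apart, so at least $k-1$ multiples of $1/N$ lie strictly between them. A window therefore contains at most one point of $A$. Its diameter is less than $k/N$. If its least point is $\beta$, it is thus contained in a progression $\{\beta+j/(Ne):0\le j\le2kD\}$ for some $e\le D$.

Introduce variables $m_\alpha$ for $\alpha\in A^+$. For each window, require its variables to extend along this progression to the power moments of a nonnegative measure on $[0,1]$. By Proposition 1, these are rational LMIs of polynomial total size. They hold for $m_\alpha=v^\alpha$, with the measure of mass $v^\beta$ at $v^{1/(Ne)}$.

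Conversely, a solution defines a linear functional $v^\alpha\mapsto m_\alpha$. It is nonnegative on every function that is nonnegative on $[0,1]$ and has its exponents in one window. The cone in the lemma is closed, since $0\in A$. By duality, it suffices to prove the following claim.

*Every function $\psi=\sum c_\alpha v^\alpha$ that is nonnegative on $[0,1]$ and has at most $k$ exponents, all in $A^+$, is a sum of nonnegative functions each having its exponents in one window.*

We use induction on the number of points of $A^+$ between the least and the greatest exponent of $\psi$. The nonnegative functions with a prescribed set of allowed exponents form a closed pointed cone. Decomposing into extreme rays, we may assume that $\psi$ is extreme in the cone belonging to its own set of exponents $\alpha_0<\dots<\alpha_l$. If these are consecutive in $A^+$, we are done. Otherwise choose $\beta\in A^+\cap(\alpha_0,\alpha_l)$ that is not among them.

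The function $\psi$ has at least $l$ zeros in $(0,1]$, counted with multiplicity. If it had fewer, some $\chi$ with the same allowed exponents, not proportional to $\psi$, would have at least the same zeros. The ratio $\chi/\psi$ would be bounded on $(0,1]$, so $\psi\pm\varepsilon\chi\ge0$ for small $\varepsilon$, contradicting extremality.

By Descartes' rule, a nonzero combination of $l+1$ powers has at most $l$ positive zeros. If it has $l$, its coefficients are all nonzero and alternate in sign. Choose nonzero $\psi_1$ and $\psi_2$ having the $l$ zeros of $\psi$, with exponents
$$\{\alpha_0,\dots,\alpha_{l-1}\}\cup\{\beta\}\qquad\text{and}\qquad\{\alpha_1,\dots,\alpha_l\}\cup\{\beta\}.$$
They have no further positive zeros, so their signs can be chosen to make them nonnegative on $[0,1]$. Each of $\psi,\psi_1,\psi_2$ then has a positive lowest coefficient and a highest coefficient of sign $(-1)^l$.

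There are thus $\lambda_1,\lambda_2>0$ such that $\psi-\lambda_1\psi_1-\lambda_2\psi_2$ contains neither $v^{\alpha_0}$ nor $v^{\alpha_l}$. This difference has at most $l$ terms and at least $l$ positive zeros, so it vanishes. The induction hypothesis applies to $\psi_1$ and $\psi_2$, which proves the claim. $\square$
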